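# Network Lasso and Network Flows: Duality from a Single Augmenting Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labels observed at a few nodes of a graph can be extended to all nodes by the network Lasso (nLasso), which penalizes total variation. Jung showed that the dual of nLasso is a minimum-cost flow problem and used this to describe nLasso solutions. That analysis rests on Fenchel's duality theorem and on the optimality theorem for convex-cost flows. We give a short proof that needs neither. It completes a square, pushes flow along one path, and writes down an nLasso solution as a maximum of finitely many numbers. This yields the flow formulation, strong duality and all optimal pairs, for every graph and every sampling set. It also repairs the published description of clustered solutions, which omits a condition on the direction of the boundary flow.

## 1. Introduction

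The nLasso [1] fits a model at each node of a graph and penalizes differences between neighbours. For scalar labels and squared loss, Jung [2, Prop. 2] identified its dual with a minimum-cost flow problem. Related links between sparse estimation and flows appear in [3, 4].

The argument in [2] has three parts. A calculation of convex conjugates produces the flow problem. Fenchel duality [5, Thm. 31.3] connects that problem to nLasso. The optimality theorem for convex-cost flows [6, Prop. 8.2] then recognizes optimal flows. The first part is elementary, and the difficulty lies in the two cited theorems. The follow-up [7] also relies on Fenchel duality.

The most elementary alternative known to us is the textbook proof for general flow problems [8, Ch. 9], recently used for a quadratic cost in [9]. It gives lengths to residual arcs, excludes negative cycles, deduces that shortest paths exist, and takes distances as potentials. We start from that idea. For nLasso, however, flow costs nothing on the edges of the data graph, so only reachability matters. Lengths, cycles and distances drop out, and the solution is given by the one-line formula (9).

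The ingredients are classical. Augmenting paths and residual reachability are due to Ford and Fulkerson [10]. Our criterion (7) is of the type known from the balanced flows of Megiddo [11] and the minimum-norm bases of Fujishige [12]. When all nodes are sampled, minimizing (6) is the projection formulation of total variation denoising, as in Chambolle [13]. Chatterjee and Ghoshal [14] give different pointwise formulas for the solutions, which optimize over nested node sets and do not take a flow as input.

This note offers the following.

- We prove the duality of [2], including the statements imported there from [5, 6]. The only outside fact used is that a continuous function attains its minimum on a nonempty compact set.
- We convert any optimal flow explicitly into an nLasso solution.
- We show that [2, Cor. 3] fails as printed, and we prove a corrected version for arbitrary labels.

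**Notation.** The convex conjugate of $f$ is $f^*(\mathbf a)=\sup_{\mathbf b}\,[\mathbf a^T\mathbf b-f(\mathbf b)]$. We use only this definition.

## 2. Graph Signals and Flows

Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ be a finite simple graph with weights $W_e>0$ and a fixed orientation of its edges. It need not be connected. The incidence matrix $\mathbf B$ acts on a signal $\mathbf u\in\mathbb R^{\mathcal V}$ by $(\mathbf{Bu})_e=u_i-u_j$ for $e=(i,j)$. Labels $x_i\in\mathbb R$ are given on a sampling set $\mathcal M\subseteq\mathcal V$. We fix $\lambda>0$ and call $c_e=\lambda W_e$ the capacity of $e$.

For $\mathbf y\in\mathbb R^{\mathcal E}$, put

$$
\mathbf v=\mathbf B^T\mathbf y,\qquad p_i=x_i-v_i\quad(i\in\mathcal M). \tag{1}
$$

Thus $v_i$ is the net outflow at node $i$. The *level* $p_i$ is what remains of the label after this outflow.

An edge $e=(i,j)$ gives two arcs, $i\to j$ and $j\to i$. We write $y_{ij}=y_e$, $y_{ji}=-y_e$ and $c_{ij}=c_{ji}=c_e$.

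**Definition 1.** A flow $\mathbf y$ is *admissible* if $|y_e|\le c_e$ for all $e\in\mathcal E$ and $v_i=0$ for all $i\notin\mathcal M$. An arc $i\to j$ is *open* if $y_{ij}<c_{ij}$. We write $i\rightsquigarrow j$ if $i=j$ or a path of open arcs leads from $i$ to $j$.

## 3. Network Lasso and its Dual

The nLasso minimizes

$$
\mathcal L(\mathbf u)=h(\mathbf u)+g(\mathbf{Bu}),\qquad
h(\mathbf u)=\tfrac12\sum_{i\in\mathcal M}(u_i-x_i)^2,\quad
g(\mathbf z)=\sum_{e\in\mathcal E}c_e|z_e|. \tag{2}
$$

Its dual maximizes, over $\mathbf y\in\mathbb R^{\mathcal E}$,

$$
\mathcal D(\mathbf y)=-h^*(-\mathbf B^T\mathbf y)-g^*(\mathbf y)
=\inf_{\mathbf u,\mathbf z}\big[h(\mathbf u)+\mathbf v^T\mathbf u+g(\mathbf z)-\mathbf y^T\mathbf z\big]. \tag{3}
$$

Extend $\mathcal G$ by a node $\star$ and an edge $(i,\star)$ for every $i\in\mathcal M$. The minimum-cost flow problem of [2] on this extended graph is

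$$
\min_{\tilde{\mathbf y}}\ \sum_{i\in\mathcal M}\tilde y_{(i,\star)}\big(\tfrac12\tilde y_{(i,\star)}-x_i\big), \tag{4}
$$

subject to zero net outflow at every node of $\mathcal V\cup\{\star\}$ and $|\tilde y_e|\le c_e$ for $e\in\mathcal E$.

We associate with $\mathbf y$ the vector $\tilde{\mathbf y}$ given by

$$
\tilde y_e=-y_e\quad(e\in\mathcal E),\qquad \tilde y_{(i,\star)}=v_i\quad(i\in\mathcal M). \tag{5}
$$

The minus sign, absent in [2], is needed because the new edges point towards $\star$. The cost of $\tilde{\mathbf y}$ in (4) is

$$
C(\mathbf y)=\sum_{i\in\mathcal M}v_i\big(\tfrac12v_i-x_i\big)=\tfrac12\sum_{i\in\mathcal M}(p_i^2-x_i^2). \tag{6}
$$

**Proposition 2.**

**(a)** *The dual (3) is equivalent to the flow problem (4). Precisely, (5) is a bijection from the admissible flows onto the feasible set of (4). We have $\mathcal D(\mathbf y)=-C(\mathbf y)$ for admissible $\mathbf y$, and $\mathcal D(\mathbf y)=-\infty$ otherwise.*

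**(b)** *Both optima are attained, and $\min\mathcal L=\max\mathcal D$.*

**(c)** *An admissible flow is optimal if and only if*

$$
p_i\le p_j\quad\text{for all } i,j\in\mathcal M \text{ with } i\rightsquigarrow j. \tag{7}
$$

**(d)** *A signal $\mathbf u$ and an admissible flow $\mathbf y$ are both optimal if and only if*

$$
u_i=p_i\ \text{ for all } i\in\mathcal M,\qquad u_i\le u_j\ \text{ for every open arc } i\to j. \tag{8}
$$

Part (a) is [2, Prop. 2]. Parts (b) and (d) are the statements that [2] takes from Fenchel duality. Indeed, admissibility and (8) are the coordinate form of the conditions $-\mathbf B^T\mathbf y\in\partial h(\mathbf u)$ and $\mathbf{Bu}\in\partial g^*(\mathbf y)$ used there. Part (c) replaces the optimality theorem for flows.

The full proof is in Section 8. It shows that an optimal flow yields the nLasso solution

$$
u_j=\max\big(\{m\}\cup\{p_i: i\in\mathcal M,\ i\rightsquigarrow j\}\big),\qquad j\in\mathcal V. \tag{9}
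$$

Here $m$ is any real number with $m\le p_i$ for all $i\in\mathcal M$. It matters only at nodes that no sampled node can reach.

## 4. Statistical Aspects

Let $\mathcal F=\{\mathcal C_1,\dots,\mathcal C_F\}$ be a partition of $\mathcal V$, and let $\partial\mathcal F$ be the set of edges joining different clusters. We take each cluster to induce a connected subgraph. Any partition can be brought to this form by splitting clusters into their components, which leaves $\partial\mathcal F$ unchanged. The labels need not be constant on clusters, so they may be noisy.

**Corollary 3.** *Let $\mathbf y$ be admissible, with*

$$
|y_e|=c_e\ \text{ for } e\in\partial\mathcal F,\qquad |y_e|<c_e\ \text{ for } e\in\mathcal E\setminus\partial\mathcal F. \tag{10}
$$

*The flow $\tilde{\mathbf y}$ in (5) solves (4) if and only if there are numbers $a_1,\dots,a_F$ such that*

$$
a_k=x_i-\tilde y_{(i,\star)}\quad\text{for all } i\in\mathcal C_k\cap\mathcal M, \tag{11}
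$$

$$
a_k\ge a_l\quad\text{whenever } y_{ij}>0 \text{ on an arc from } i\in\mathcal C_k \text{ to } j\in\mathcal C_l. \tag{12}
$$

*In that case the nLasso solutions are exactly the signals that equal $a_k$ on each $\mathcal C_k$, for some such numbers. In particular, every solution $\hat{\mathbf x}$ is constant across non-saturated edges, and*

$$
\hat x_j=x_i-(\mathbf B^T\mathbf y)_i\quad\text{for all } j\in\mathcal C_k,\ i\in\mathcal C_k\cap\mathcal M .
$$

*Proof.* By Proposition 2(a), (b) and (d), the flow is optimal exactly when some signal satisfies (8). Those signals are then all the nLasso solutions.

By (10), an edge inside a cluster is open in both directions. On these edges, (8) therefore says that $\mathbf u$ takes a single value $a_k$ on each $\mathcal C_k$. A boundary edge with $y_{ij}>0$ is open only from $j$ to $i$, so the remaining inequalities in (8) are (12). The equalities in (8) are (11). ∎

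Condition (11) can be met exactly when the sampled nodes within each cluster share a common level. This is the balance condition that [2, Cor. 3] states, by itself, as necessary and sufficient under (10). Section 6 shows that sufficiency fails without (12), and that necessity fails for disconnected clusters.

## 5. Computational Aspects

Formula (9) can be evaluated by graph search. Process the sampled nodes in decreasing order of level. If the current node $i$ has no value yet, search from it along open arcs and assign $p_i$ to all nodes found that have no value, including $i$. At the end, give the value $m$ to the remaining nodes.

After each search, no open arc leaves the set of assigned nodes, so later searches need not enter that set. The total cost is $O(|\mathcal V|+|\mathcal E|)$ plus one sort of the levels.

The formula also applies to an admissible flow that is not optimal. The signal (9) still never decreases along open arcs, so identity (14) below gives

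$$
\mathcal L(\mathbf u)-\min\mathcal L\ \le\ \mathcal L(\mathbf u)-\mathcal D(\mathbf y)=\tfrac12\sum_{i\in\mathcal M}(u_i-p_i)^2 .
$$

## 6. Numerical Examples

All three examples are chains with edges $(i,i+1)$ and labels that are constant on clusters. The values are exact.

**The experiment of [2].** The clusters are $\{1,\dots,5\}$ and $\{6,\dots,10\}$, with $\mathcal M=\{2,7\}$, $x_2=1$ and $x_7=0$. All capacities are $1$, except $c_{(5,6)}=1/4$. Sending $1/4$ from node $2$ to node $7$ gives $p_2=3/4$ and $p_7=1/4$. Conditions (10)–(12) hold, so the unique solution equals $3/4$ on the first cluster and $1/4$ on the second. Here $\mathcal L=\mathcal D=3/16$.

**Balance alone is not sufficient.** Take four sampled nodes with labels $(10,0,0,-10)$, capacities $(2,1,2)$ and clusters $\{1\},\{2,3\},\{4\}$. The flow $\mathbf y=(2,0,-2)$ satisfies (10). Its levels $(8,2,2,-12)$ are balanced, and $\mathcal D(\mathbf y)=-8$.

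However, the flow $(2,1,2)$ has dual value $35$. Its levels $(8,1,-1,-8)$, taken as a signal, satisfy (8) and form the unique nLasso solution. So $\mathbf y$ is not optimal, and the solution jumps across the edge $(2,3)$, which $\mathbf y$ does not saturate. The flow $-\mathbf y$ is also balanced with dual value $-8$, so the sign convention in (5) plays no role here.

**Necessity requires connected clusters.** Take three sampled nodes with labels $(10,0,10)$, capacities $(1,2)$ and clusters $\{1,3\},\{2\}$. The flow $(1,-2)$ satisfies (10) and has levels $(9,3,8)$. Its only open arcs are $2\to1$ and $2\to3$, so it is optimal by (7). Yet $p_1\ne p_3$.

## 7. Conclusion

The duality between nLasso and minimum-cost flow follows from two observations. An optimal flow leaves no open path from a higher level to a lower one. Levels with this property extend to an nLasso solution by taking maxima. The second step uses the order of the real line, so the argument does not address the vector-valued nLasso of [1].

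## References

1. D. Hallac, J. Leskovec and S. Boyd. Network Lasso: clustering and optimization in large graphs. *Proc. KDD*, 2015.
2. A. Jung. On the duality between network flows and network Lasso. arXiv:1910.01805.
3. J. Mairal, R. Jenatton, G. Obozinski and F. Bach. Network flow algorithms for structured sparsity. arXiv:1008.5209.
4. H. Hoefling. A path algorithm for the fused Lasso signal approximator. arXiv:0910.0526.
5. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
6. D. P. Bertsekas. *Network Optimization: Continuous and Discrete Models*. Athena Scientific, 1998.
7. A. Jung and Y. SarcheshmehPour. Local graph clustering with network Lasso. arXiv:2004.12199.
8. R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.
9. O. Trabelsi. Rounded potentials certify exact maximum flow. arXiv:2611.20475.
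10. L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.
11. N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Math. Programming* 7:97–107, 1974.
12. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5:186–196, 1980.
13. A. Chambolle. An algorithm for total variation minimization and applications. *J. Math. Imaging Vision* 20:89–97, 2004.
14. S. Chatterjee and D. Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.

## 8. Supplementary Material

**Proof of Proposition 2.**

*Step 1: complete the square.* For $i\in\mathcal M$,

$$
\tfrac12(u_i-x_i)^2+v_iu_i=\tfrac12(u_i-p_i)^2-\tfrac12(p_i^2-x_i^2).
$$

Hence the bracket in (3) equals

$$
-C(\mathbf y)+\tfrac12\sum_{i\in\mathcal M}(u_i-p_i)^2+\sum_{i\notin\mathcal M}v_iu_i+\sum_{e\in\mathcal E}\big(c_e|z_e|-y_ez_e\big). \tag{13}
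$$

Each summand involves its own variable. If $\mathbf y$ is admissible, each has minimum $0$, so $\mathcal D(\mathbf y)=-C(\mathbf y)$. Otherwise one of them is unbounded below, so $\mathcal D(\mathbf y)=-\infty$.

For a vector $\tilde{\mathbf y}$ equal to $-\mathbf y$ on $\mathcal E$, conservation on $\mathcal V$ says that $\tilde y_{(i,\star)}=v_i$ on $\mathcal M$ and $v_i=0$ elsewhere. Conservation at $\star$ then follows from $\sum_i v_i=\mathbf y^T\mathbf B\mathbf 1=0$. This proves (a).

For $\mathbf z=\mathbf{Bu}$, the bracket in (3) is $\mathcal L(\mathbf u)$. So for admissible $\mathbf y$, expression (13) gives

$$
\mathcal L(\mathbf u)-\mathcal D(\mathbf y)=\tfrac12\sum_{i\in\mathcal M}(u_i-p_i)^2+\sum_{\substack{\text{arcs } i\to j\\ u_i>u_j}}(c_{ij}-y_{ij})(u_i-u_j). \tag{14}
$$

This gap is always nonnegative, and it vanishes exactly when (8) holds. Thus (8) implies that both $\mathbf u$ and $\mathbf y$ are optimal.

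*Step 2: an optimal flow satisfies (7).* Suppose that $i,j\in\mathcal M$, $i\rightsquigarrow j$ and $p_i>p_j$. Add $t>0$ units of flow along a simple open path from $i$ to $j$. The net outflow changes only at $i$ and $j$, so the flow stays admissible for small $t$. The two levels become $p_i-t$ and $p_j+t$. By (6), the cost changes by $t^2-t(p_i-p_j)$, which is negative for small $t$. So the flow was not optimal.

*Step 3: if an admissible flow satisfies (7), the signal (9) satisfies (8).* If $i\to j$ is open, every node that reaches $i$ also reaches $j$, so $u_i\le u_j$. If $j\in\mathcal M$, then $p_j$ occurs in the maximum (9), and by (7) no entry is larger. So $u_j=p_j$. Together with Steps 1 and 2, this proves (c).

Finally, the admissible flows form a compact set containing $\mathbf 0$, so one of them minimizes $C$. Steps 2 and 3 provide a signal for which its gap (14) is zero, which proves (b). By (b), a pair is optimal exactly when its gap is zero, which proves (d). ∎
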